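# Sharp First Exit Asymptotics for Heavy-Tailed Dynamical Systems under Vanishing Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study first exits of a one-dimensional stochastic difference equation with step size $\eta$, regularly varying noise, and increments truncated at level $b$. Wang and Rhee found the sharp asymptotics for fixed $b$, where finitely many big jumps cause the exit. We treat all thresholds $\eta\ll b\ll1$, where the number of jumps diverges. Under their assumptions we find the exponential order of the mean exit time. Under additional smoothness and nondegeneracy conditions we determine the mean up to a factor $1+o(1)$, together with the joint law of exit time and location. One formula covers the whole range. It multiplies a rate of Eyring–Kramers type by an explicit lattice factor, which has a phase transition at $b\asymp\log^{-2}(1/\eta)$.

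## 1 Introduction

Escape from a stable equilibrium is a classical problem for randomly perturbed systems. For Brownian noise, the theory of Freidlin and Wentzell [1998] gives the exponential order of the exit time, and the Eyring–Kramers law (Kramers [1940]) supplies the prefactor. Under regularly varying noise a single jump causes the exit, and the exit time is polynomial (Imkeller and Pavlyukevich [2006]).

Truncating each increment at $b$, as in gradient clipping, changes this picture. Building on Wang et al. [2022], Theorem 2 of Wang and Rhee [2023] gives the limit law of the exit time and location. With tail index $\alpha$ and distance $r_*$ to the boundary, the exit takes $\lceil r_*/b\rceil$ big jumps and roughly $\eta^{-1-\lceil r_*/b\rceil(\alpha-1)}$ steps. Wang and Rhee [2026] treat state-dependent noise in $\mathbb R^d$. These theorems fix $b$, and their proofs use large deviations with a fixed number of jumps. They do not apply when the clipping level $b/\eta$ of the gradient is $o(1/\eta)$. Related results for truncated sums (Kerriou and Mörters [2022], Chong and Borovkov [2025]) also involve boundedly many big jumps.

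Exits through many jumps have been studied for light-tailed noise. Imkeller et al. [2009] proved logarithmic asymptotics. Knessl et al. [1985] developed formal WKB expansions for jump processes. Dykman [2010] derived, by physical arguments, the exponent and prefactor for escape under Poisson pulses, and observed that the barrier height does not determine the exponent. Linear models are related to Dickman-type densities (Arratia et al. [2016]).

In this article we extend the exit theorem of Wang and Rhee to every threshold with $b\to0$ and $b/\eta\to\infty$. We (i) find the exponential order of the exit time under their assumptions, (ii) obtain the exact exit rate and the joint exit law, and (iii) locate the transition at which the integer nature of the jump count stops mattering. Like the theorem we extend, our results are one-dimensional. Parts (ii) and (iii) require smooth coefficients and tails, a nondegenerate equilibrium, and nonzero drift at the endpoints. In particular, they do not cover exit through a saddle.

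Section 2 gives the setting and the logarithmic asymptotics. Section 3 presents the main theorem, the framework behind it, and its consequences. Section 4 contains the proofs.

## 2 Large Deviations of the Exit Time

Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and let $\varphi_b$ be the projection onto $[-b,b]$. Fix a bounded interval $I=(s_-,s_+)\ni0$ and consider
$$X_j=X_{j-1}+\varphi_b\big(\eta a(X_{j-1})+\eta\sigma(X_{j-1})Z_j\big),\qquad \tau=\min\{j\ge0:X_j\notin I\}.$$
We write $\mathbf P_x,\mathbf E_x$ when $X_0=x$, and set $H(z)=\mathbf P(|Z|>z)$. The first two assumptions are those of Wang and Rhee [2023].

**Assumption 1.** $\mathbf EZ=0$, $H$ is regularly varying with index $-\alpha<-1$, and $\mathbf P(\pm Z>z)/H(z)\to p_\pm\in(0,1)$. The functions $a,\sigma$ are Lipschitz, and $\sigma>0$.

**Assumption 2.** $a(0)=0$, and $xa(x)<0$ on $I\setminus\{0\}$.

All limits are taken as $\eta\downarrow0$, and $b=b(\eta)$ is any function satisfying
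$$b\to0,\qquad M:=b/\eta\to\infty .$$
Put $\varepsilon=MH(M)$, $L=\log(1/\varepsilon)\sim(\alpha-1)\log(b/\eta)$, and $r_*=|s_-|\wedge s_+$.

**Theorem 1.** *Under Assumptions 1 and 2, uniformly for $x$ in compact subsets of $I$,*
$$\log(\eta\,\mathbf E_x\tau)\sim(\alpha-1)\frac{r_*}{b}\log\frac b\eta .$$

Substituting $b(\eta)$ into the fixed-threshold order would give $\log(1/\eta)$ in place of $\log(b/\eta)$. This is wrong at leading order when $b=\eta^c$ with $0<c<1$.

## 3 First Exit Analysis

**Assumption 3.** $a,\sigma\in C^2$, $\kappa:=-a'(0)>0$, and $a(s_\pm)\ne0$. Outside a bounded set, $Z$ has a positive $C^1$ density $\varrho$ with $z\varrho'(z)/\varrho(z)\to-\alpha-1$ as $|z|\to\infty$.

The density condition holds, for example, for Pareto and Student tails.

Let $Y_x=\varphi_1((a(x)+\sigma(x)Z)/M)$, so that a step from $x$ has the law of $bY_x$. The function
$$\Psi(x,t)=M\,\mathbf E\int_0^{Y_x}e^{tv}\,dv$$
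increases strictly from $-\infty$ to $\infty$ in $t$. Its zero $\theta(x)$ is the Cramér–Lundberg root of $\mathbf Ee^{\theta Y_x}=1$. For small $\eta$, $\mathbf EY_x$ has a unique zero $x_*\in I$. Define
$$V(x)=\int_{x_*}^x\theta(z)\,dz,\qquad \Theta(m,\nu)=\sum_{k\in\mathbb N,\ k>m}\frac{\nu^k(k-m)^{k-1}e^{-\nu(k-m)}}{(k-1)!},$$
$$\gamma(x)=\eta\sqrt{\frac{\kappa|a(x)|}{2\pi b}}\left(\frac{\sigma(0)}{\sigma(x)}\right)^{\alpha/2}e^{-V(x)/b}\;\Theta\!\left(\frac{|x|}b,\frac{V(x)}{|x|}-\alpha\right),$$
and $\gamma_*=\gamma(s_-)+\gamma(s_+)$.

**Theorem 2.** *Let Assumptions 1–3 hold. Then $\gamma_*\mathbf E_x\tau\to1$, and for each $t\ge0$,*
$$\mathbf P_x\big(\gamma_*\tau>t,\ \pm(X_\tau-s_\pm)\ge wb\big)=e^{-t}\,\frac{\gamma(s_\pm\pm wb)}{\gamma_*}+o(1).$$
*Both statements are uniform for $x$ in compact subsets of $I$ and $w\in[0,1]$.*

Neither $b\to0$ nor $M\to\infty$ is required to hold at any particular speed. Unlike the fixed-threshold theorem, Theorem 2 also allows $s_\pm/b\in\mathbb Z$.

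The factor $\Theta(m,\nu)$ is the renewal density at $m$ of a walk with steps $1-\mathrm{Exp}(\nu)$, a series familiar from the M/D/1 queue. Here $m=|s_\pm|/b$ and $\nu\sim L$, and the $k$th term accounts for exits by $k$ jumps. If $m=o(\nu)$, only the first two terms matter, by (8) below. If $m/\nu^2$ is bounded away from zero, we show that
$$\Theta(m,\nu)=1+2\sum_{j\ge1}e^{-2\pi^2j^2m/\nu^2}\cos\frac{2\pi jm\nu}{\nu-1}+o(1).\tag{1}$$
Thus the discrete phase transitions of the fixed-threshold theory become a Jacobi theta function when $bL^2\asymp1$. They disappear when $bL^2\to0$.

### 3.1 General Framework

We reduce Theorem 2 to a relation between exit probabilities and mean exit times. Put $\rho_0=r_*/20$.

**Proposition 3.** *Under Assumptions 1–3, uniformly for $|x|\le\rho_0$ and $w\in[0,1]$,*
$$\mathbf P_x\big(\pm(X_\tau-s_\pm)\ge wb\big)=(1+o(1))\,\gamma(s_\pm\pm wb)\,\mathbf E_x\tau+o(1).$$

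The proof applies Dynkin's formula to matching super- and subsolutions. Within $O(L^2)$ jumps of the boundary we build them by summing over chains of jumps, which produces $\Theta$. If this region does not reach the origin, we join them to WKB functions. We normalize these through a differential identity for the Laplace transform of the occupation measure, a nonlinear version of the classical computation for Ornstein–Uhlenbeck processes. This step avoids any need to identify the fluctuations near the origin.

### 3.2 Implications for Clipped SGD

**Corollary 4.** *Under Assumptions 1–3, suppose that $bL^2\to0$ and fix $x\in I$. Then $(L/b)\operatorname{dist}(X_\tau,I)\Rightarrow\mathrm{Exp}(1)$, and*
$$b\log(\eta\mathbf E_x\tau)=\min_\pm\left\{|s_\pm|(L+\log L)+\int_0^{|s_\pm|}\log\frac{|a(\pm z)|}{p_\pm\sigma(\pm z)^\alpha}\,dz\right\}+o(1).$$

This follows from Theorem 2, (1), and Lemma 6 below, which shows that the expression in braces is $V(s_\pm)+o(1)$.

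For $a=-U'$, width therefore governs escape however slowly the clipping level $M$ grows. For equal widths, constant $\sigma$ and balanced tails, the process exits on the side where $|U'|$ has the smaller geometric mean. That side may have the higher barrier.

## 4 Proofs

### 4.1 One-Step Estimates

Inequalities are asserted for small $\eta$, and $c,C$ denote positive constants independent of $\eta$. Replacing $X$ by $-X$ exchanges the endpoints, so we mostly treat $r:=s_+$. We modify $a,\sigma$ outside a neighborhood of $\bar I$ to be constant near $\pm\infty$. Under Assumption 3 we also arrange that $xa(x)<0$ for all $x\neq0$.

A run of steps equal to $b$ forces an exit, so $\mathbf E\tau<\infty$. For the process started at $x^\circ$, define
$$\mathcal LF(x)=M\mathbf E[F(x+bY_x)-F(x)],\qquad \mu(F)=\frac{\mathbf E\sum_{j<\tau}F(X_j)}{\mathbf E\tau}.$$
Dynkin's formula reads
$$\mathbf EF(X_\tau)-F(x^\circ)=M^{-1}\mathbf E\tau\cdot\mu(\mathcal LF).\tag{2}$$

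Fix $\beta\in(1,\alpha\wedge2)$ and define $\omega$ by $\omega^{100\alpha}=M^{1-\beta}$. Then $\varepsilon\le\omega^{100\alpha}$ and $\log(1/\omega)\asymp L$. Since $|\varphi_1(v)-v|$ and $\varphi_1(v)^2$ are both at most $|v|^\beta$,
$$M\mathbf EY_x=a(x)+O(\omega^{100\alpha}),\qquad M\mathbf EY_x^2=O(\omega^{100\alpha}).\tag{3}$$
Let $K(x,v)=M\mathbf P(a(x)+\sigma(x)Z>Mv)$. Potter's bound $H(vz)\le Cv^{-\alpha-1}H(z)$, valid for $v\le1$ and large $vz$ (Bingham et al. [1987], Theorem 1.5.6), gives
$$c\varepsilon\le K(x,v)\le C\varepsilon v^{-\alpha-1},\qquad\omega^2\le v\le1.\tag{4}$$

**Lemma 5.** *Write $\Psi=a+B+R$, where $B(x,t)=\int_{1/2}^1e^{tv}K(x,v)\,dv$. Then $R=O(\omega^{10})$ uniformly for $0\le t\le3L/2$. Under Assumption 3 the same bound holds for $\partial_tR,\partial_xR,\partial_x^2R$. Moreover, $\partial_x\log K$ is then bounded for $\omega^2\le v\le1$, and*
$$\log(K(x,v)/\varepsilon)\to\log(p_+\sigma(x)^\alpha v^{-\alpha})\quad\text{in }C^2(\mathbb R\times[1/2,1]).\tag{5}$$

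*Proof.* Under Assumption 3, Karamata's theorem gives $z\varrho(z)/\mathbf P(Z>z)\to\alpha$. So the first two derivatives of $u\mapsto\log\mathbf P(Z>e^u)$ tend to $-\alpha$ and $0$. This proves the claims about $K$.

Let $\hat Y=(a+\sigma Z)/M$. Then $R=M\mathbf EG(\hat Y)$, where $G(0)=0$ and $G'(v)=e^{tv}\mathbf 1\{-1<v\le1/2\}-1$. We have
$$|G'(v)|+|\partial_tG'(v)|\le CL(|v|\wedge1)+C\varepsilon^{-3/4}\mathbf 1\{v>1/L\}.$$
The absolutely continuous part of $G''$ is supported in $[-1,1]$ and bounded by $CL(1+\varepsilon^{-3/4}\mathbf 1\{v>1/L\})$. There are also two atoms of size at most $\varepsilon^{-3/4}$. Under Assumption 3, $\hat Y$ has density $O(H(M))$ near them. Finally, $\hat Y$ and its $x$-derivatives are $O(\bar Z)$, where $\bar Z=(1+|Z|)/M$. Hence each quantity in question is at most
$$CLM\mathbf E[\bar Z^2\wedge\bar Z]+CL\varepsilon^{-3/4}M\mathbf E[\bar Z;\bar Z>c/L]+C\varepsilon^{1/4}=O(LM^{1-\beta}+L^C\varepsilon^{1/4}).\qquad\square$$

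For $x>0$ set
$$g=\log\frac{|a|}{p_+\sigma^\alpha},\qquad \ell=\log\frac{K(\cdot,1)}{|a|}=-L-g+o(1),\qquad\hat\alpha=-\partial_v\log K(\cdot,1).$$
By (5), $\hat\alpha\to\alpha$ in $C^1$, and for $0\le d\le1/2$,
$$\log\frac{K(x,1-d)}{K(x,1)}=\hat\alpha(x)d+\Big(\frac\alpha2+o(1)\Big)d^2+O(d^3).\tag{6}$$

**Lemma 6.** *Under Assumption 3, $x_*=O(\omega^{10})$ and $|\theta|\le1.1L$. Uniformly for $x\ge\omega$, we have $\theta\ge0.9L$ and*
$$\ell=-\theta+\log\theta-\frac{\hat\alpha}\theta-\frac{\alpha^2/2+\alpha+o(1)}{\theta^2}.\tag{7}$$
*Thus $\theta=L+\log L+g+O(1)$ there. On compact subsets of $(0,\infty)$ this error is $o(1)$, and $\theta'=g'+o(1)$.*

*Proof.* By Lemma 5, $\Psi(\cdot,0)=a+O(\omega^{10})$ in $C^2$, which gives the unique zero $x_*$. Also $\Psi(x,1.1L)>0$, while $\Psi(x,0.9L)<0$ for $x\ge\omega$. With reflection, these give the bounds on $\theta$.

For $x\ge\omega$ we have $B(x,\theta)=|a|(1+O(\omega^9))$. By (6),
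$$B(x,\theta)=K(x,1)\frac{e^\theta}\theta\Big(1+\frac{\hat\alpha}\theta+\frac{\alpha^2+\alpha+o(1)}{\theta^2}\Big).$$
Taking logarithms gives (7). Finally, $\theta'=-\partial_x\Psi/\partial_t\Psi$, with $\partial_tB\sim B$ and $\partial_xB=(\alpha\sigma'/\sigma+o(1))B$. $\square$

### 4.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Fix small $\zeta,\rho>0$, and let $t=(1-\zeta)L$. Lemma 5 gives $\Psi(x,t)=a(x)+o(1)$, and
$$\mathcal Le^{tx/b}=t\Psi(x,t)e^{tx/b}.$$
This is nonpositive on compact subsets of $(0,s_+)$. By optional stopping and reflection, the process started in a compact subset of $I$ reaches $[-\rho,\rho]$ before $\tau$ with probability $1-o(1)$.

Take $r'\in(\rho,r_*)$. On $(-r',r')$ we have $\mathcal L\cosh(tx/b)\le CLe^{t\rho/b}$. Dynkin's formula on this interval gives $\eta\mathbf E_x\tau\ge c(b/L)e^{t(r'-\rho)/b}$ for $|x|\le\rho$.

For the upper bound, assume $r_*=s_+$ and take $t=(1+\zeta)L$, so that $\pm\Psi(x,\pm t)\ge1$. Let
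$$F(x)=e^{t(x+\rho)/b}+e^{-t(x-s_--\rho)/b}+x.$$
Both exponentials contribute positively to $\mathcal LF$. On $[s_-+\rho,-\rho]$ the linear term contributes at least $cb$. Elsewhere in $I$ it contributes $O(b)$, and one exponential contributes at least $t$. So $\mathcal LF\ge cb$, and (2) gives $\eta\mathbf E_x\tau\le Ce^{t(r_*+\rho+b)/b}$. Now let $\zeta,\rho\to0$ and $r'\to r_*$. $\square$

From now on Assumption 3 holds. By (3),
$$\mathcal L(x^2)\le b(-cx^2+C\omega^{100\alpha})\quad\text{on }I.$$
If $|x^\circ|\le\rho_0$, then $X_\tau^2\ge(x^\circ)^2$, so (2) yields $\mu(x^2)\le C\omega^{100\alpha}$.

*Proof of Theorem 2, given Proposition 3.* Let $\mathcal A=\{\pm(X_\tau-s_\pm)\ge wb\}$ and $p=\gamma(s_\pm\pm wb)/\gamma_*$. Adding the two cases of Proposition 3 at $w=0$ gives $\gamma_*\mathbf E_x\tau\to1$ for $|x|\le\rho_0$. Hence $\mathbf P_x(\mathcal A)=p+o(1)$ there.

By the drift inequality, the time to enter $[-\rho_0,\rho_0]$ or exit has mean $O(1/\eta)$. This is $o(1/\gamma_*)$ by Theorem 1. Using the hitting estimate in the preceding proof, both limits extend to compact subsets of $I$. Also $\sup_I\gamma_*\mathbf E_x\tau\le1+o(1)$, so the Markov property makes $\gamma_*\tau$ uniformly integrable.

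The drift inequality further gives $\mathbf E_x[X_j^2;\tau>j]\le C(1-c\eta)^j+o(1)$. For $t>0$ and $j=\lfloor t/\gamma_*\rfloor$, the Markov property therefore yields
$$\mathbf P_x(\tau>j,\mathcal A)=p\,\mathbf P_x(\tau>j)+o(1),\qquad\gamma_*\mathbf E_x(\tau-j)^+=\mathbf P_x(\tau>j)+o(1).$$
Every subsequential limit $T$ of $\gamma_*\tau$ thus has mean one and satisfies $\mathbf E(T-t)^+=\mathbf P(T>t)$ for almost every $t$. This forces $T\sim\mathrm{Exp}(1)$. $\square$

### 4.3 The Lattice Factor

Let $q_k$ be the $k$th term of $\Theta(m,\nu)$. Write $\delta=k-m$, $\delta_*=m/(\nu-1)$ and $\Delta=|\delta-\delta_*|$. Then
$$\log\frac{q_{k+1}}{q_k}=-\nu+\log\frac{\nu(\delta+1)}k+(k-1)\log\Big(1+\frac1\delta\Big).\tag{8}$$

*Proof of (1).* We have $q_k=\nu k^{-1/2}\phi_k((\nu-1)(\delta-\delta_*)/\sqrt k)$, where $\phi_k$ is the standardized gamma density of shape $k$. By Stirling's formula, $\phi_k$ tends locally uniformly to the normal density $\phi$. Log-concavity then gives $\phi_k(t)\le Ce^{-|t|}$.

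The mesh $\mathfrak h=\nu/\sqrt m$ is bounded. Terms with $k>2m$ sum to $o(1)$, and the others are at most $C\mathfrak he^{-c\mathfrak h\Delta}$. Hence
$$\Theta=\sum_{k\in\mathbb Z}\mathfrak h\,\phi\big(\mathfrak h(k-m-\delta_*)\big)+o(1).$$
Poisson summation gives (1). $\square$

**Lemma 7.** *Fix $A$. Suppose that $m\to\infty$, $m\le AL^2$, and $\nu=L+\log L+O(1)$.*

*(a) $q_k\le C\,\Theta(m,\nu)\exp(-c\Delta(\Delta\wedge\nu))$.*

*(b) $\Theta(m+O(\sqrt\omega),\nu+o(1))\sim\Theta(m,\nu)$.*

*(c) Let $\mathfrak s(dv)=m^2\varepsilon(v\vee\omega^2)^{-\alpha-2}dv$ on $(0,1/2]$. Then $\int e^{\nu v}\Theta(m-v,\nu)\,\mathfrak s(dv)=o(\Theta(m,\nu))$.*

*Proof.* (a) Note that $\delta_*\le C\nu$. If $\delta\ge\delta_*+1$, then (8) is at most $-(\nu-1)\Delta/\delta+\log(2\nu\delta/k)$. This is at most $C-c\Delta$ when $\Delta\le\delta_*$, and at most $-c\nu$ otherwise.

If $\delta\le\delta_*-1$, put $\nu_1=(k+1)/(\delta+1)\ge\nu+c(\Delta-1)$. Then (8) is at least $\nu_1-\nu-2-\log(\nu_1/\nu)\ge c\Delta-C$. Multiply these ratios, starting from indices with $\Delta\le2$, where $q_k\le\Theta$.

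(b) By (a), it suffices to consider bounded $\Delta$. A term with $\delta\le2\omega^{1/4}$ is $o(q_{k+1})$ by (8). A term with $\delta\ge\omega^{1/4}$ changes by a factor $1+o(1)$, because $k\omega^{1/4}\to0$ and $|\partial_\nu\log q_k|=|k/\nu-\delta|\le\Delta$.

(c) The density of $\mathfrak s$ is $o(\varepsilon^{0.9})$. The $k$th term of the integrand is $\nu^ke^{-\nu\delta}(\delta+v)^{k-1}/(k-1)!$, where now $\delta>-v$. If $v\le\delta L/(2k)$, this is at most $\varepsilon^{-1/2}q_k$, so its integral is $o(q_k)$.

Otherwise $\delta<k/L$ and $\delta+v\le2kv$. Since $\nu e^{-\nu}\asymp\varepsilon$, the term times the density of $\mathfrak s$ is then at most
$$Cm^{\alpha+5}\Big(\frac{\delta+1/2}{\delta+1}\Big)^{k-\alpha-3}q_{k+1}\le Cm^{\alpha+5}e^{-c\sqrt m}q_{k+1}.$$
Here we used $k/(\delta+1)\ge(k\wedge L)/2\ge c\sqrt m$. Summing over $k$ proves (c). $\square$

### 4.4 Chains of Jumps

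We now use the coordinate $y=x/b$ and put $D(y)=|a(b(y\vee\omega))|$. Fix a cutoff $v_0\in[\omega^2,1/2]$. A chain $y=y_0<\dots<y_k$ with steps $v_i=y_i-y_{i-1}\in(0,1)$ has weight
$$\prod_{i=1}^k\frac{K(by_{i-1},v_i\vee v_0)}{D(y_i)}\,dv_i .$$
Let $W(y,dz)$ be the total weight of chains of all lengths $k\ge0$ that end in $dz$. For $z>y$, write $W(y,z)$ for its density.

**Lemma 8.** *Fix $A$. Suppose that $bz\to r$, $m=z-y\to\infty$ and $m\le AL^2$. Suppose also that either (O) $0\le y\le\omega$, or (B) $bm\to0$. Let $\bar\theta$ be the mean of $\theta$ on $[by,bz]$. Then*
$$D(z)W(y,z)\sim\Pi\,e^{-m\bar\theta}\,\Theta(m,\bar\theta-\alpha),$$
*where*
$$\Pi=\sqrt{\frac{b\kappa|a(r)|}{2\pi}}\Big(\frac{\sigma(0)}{\sigma(r)}\Big)^{\alpha/2}\ \text{in case (O)},\qquad \Pi=|a(r)|\ \text{in case (B)}.$$
*If each step receives an extra factor $e^{\vartheta/m}$ with $\vartheta$ bounded, the right side is multiplied by $e^\vartheta$.*

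*Proof.* Let $\langle\cdot\rangle$ and $\operatorname{Var}$ refer to the uniform law on $[by,bz]$. Put $\nu=\bar\theta-\alpha$, which is $L+\log L+O(1)$ by Lemma 6. In both cases $bm\le C$. Call a step *long* if it exceeds $1/2$, and let $W_0$ count the chains with only long steps.

*Step 1: chains with $k$ long steps.* Here $m<k<2m$. The deficits $d_i=1-v_i$ sum to $\delta$, so they lie in a simplex of volume $\delta^{k-1}/(k-1)!$. Put
$$x_i=by_i,\qquad\bar x_i=b(y+im/k),\qquad S_i=\sum_{j\le i}(d_j-\delta/k),$$
so that $x_i=\bar x_i-bS_i$. These chains contribute
$$U_k=\Big[K(\bar x_0,1)\prod_{i=1}^{k-1}e^{\ell(\bar x_i)}\Big]\,e^{\langle\hat\alpha\rangle\delta}\frac{\delta^{k-1}}{(k-1)!}\;\mathbf E[e^\Xi;\max_i d_i<1/2]$$
to $D(z)W_0(y,z)$. Here $d$ is uniform on the simplex, and
$$\Xi=\sum_{i=1}^{k-1}\big(\ell(x_i)-\ell(\bar x_i)\big)+\sum_{i=1}^k\log\frac{K(x_{i-1},1-d_i)}{K(x_{i-1},1)}-\langle\hat\alpha\rangle\delta .$$

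*Step 2: the deterministic factors.* We claim that the bracket is of order $\Pi e^{k\langle\ell\rangle}$, and is asymptotic to it when $k\sim m$. In case (B) it equals $|a(\bar x_0)|\exp\sum_{i=0}^{k-1}\ell(\bar x_i)$, and the Riemann sum has error $O(bm)$.

In case (O) we may take $y=0$, at the cost of a factor $1+O(\omega L^C)$. The functions $\ell(x)+\log x$ have equicontinuous derivatives on $[0,bz]$. The trapezoid rule for them, and Stirling's formula for $\log x$, give
$$\prod_{i=1}^{k-1}e^{\ell(\bar x_i)}\sim e^{k\langle\ell\rangle}\Big(\frac{K(0,1)}\kappa\cdot\frac{rK(r,1)}{|a(r)|}\Big)^{-1/2}\frac r{\sqrt{2\pi k}} .$$
The claim follows from (5) and $r/m\sim b$.

Next we average (7). The region $x<\omega$ contributes $O(\omega L^C)$ to the averages and can be ignored. By Lemma 6, $\theta-\bar\theta=g-\langle g\rangle+o(1)$ in third mean. The quantity $\lambda=k/\nu^2$ is bounded, and Taylor expansion gives
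$$k\langle\ell\rangle=-k\bar\theta+k\log\bar\theta-\frac{k\langle\hat\alpha\rangle}{\bar\theta}-\lambda\Big(\frac{\operatorname{Var}g}2+\frac{\alpha^2}2+\alpha\Big)+o(1).$$
Also $k\log\nu=k\log\bar\theta-k\alpha/\bar\theta-\lambda\alpha^2/2+o(1)$, and $|\delta-k/\bar\theta|\le\Delta+C$. Since $\langle\hat\alpha\rangle\to\alpha$, we obtain
$$e^{k\langle\ell\rangle+\langle\hat\alpha\rangle\delta}\frac{\delta^{k-1}}{(k-1)!}=e^{-m\bar\theta}q_k\exp\Big(-\lambda\Big(\frac{\operatorname{Var}g}2+\alpha\Big)+o(1+\Delta)\Big).\tag{9}$$

*Step 3: the fluctuations.* On $\{\max d_i<1/2\}$ we have $x_i,\bar x_i\ge bi/2$. Moreover $|\ell'(x)|\le C/x$, $|\ell''(x)|\le C/x^2$ and $b\le C/k$. Taylor's formula and (6) give
$$\Xi=\sum_jc_j\Big(d_j-\frac\delta k\Big)+\Big(\frac\alpha2+o(1)\Big)\sum_jd_j^2+O\Big(\sum_j\frac{S_j^2}{j^2}+\sum_jd_j^3\Big)+o(1),\tag{10}$$
where
$$c_j=\hat\alpha(\bar x_{j-1})-\alpha-b\sum_{i=j}^{k-1}\ell'(\bar x_i),\qquad|c_j|\le C(1+\log(k/j)).$$
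When $k\sim m$, comparing this sum with an integral shows that the empirical variance of the $c_j$ is $\operatorname{Var}g+o(1)$.

Hardy's inequality gives $\sum S_j^2/j^2\le4\sum d_j^2$. On the event above, therefore,
$$\Xi\le1+\sum_jc_j(d_j-\delta/k)+C\sum_j\varpi(d_j),\qquad\varpi(d)=d^2-((d-\tfrac12)^+)^2 .$$
The right side is convex in $d$.

Write $d_j=\delta\xi_j/\sum_i\xi_i$ with independent standard exponentials $\xi_j$. Since $d$ is independent of $\sum_i\xi_i$, we have $\mathbf E[\delta\xi/k\mid d]=d$. By Jensen's inequality, we may replace $d_j$ by the independent variables $\delta\xi_j/k$ when bounding exponential moments. For $\delta\le k^{3/4}$ this gives
$$\mathbf E[e^{2\Xi};\max d_i<1/2]\le C\prod_j\Big(1+C(1+c_j^2)\frac{\delta^2}{k^2}\Big)\le Ce^{C\delta^2/k}\le Ce^{C\Delta}.\tag{11}$$
For $\delta>k^{3/4}$ we have $\Delta\ge\delta/2$, since $\delta_*\le C\sqrt k$. In that range we use $\Xi\le C\Delta\log k$, noting that $\log k=o(\Delta\wedge\nu)$.

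Now suppose that $\Delta$ is bounded. Then $k\sim m$ and $\delta^2/k=\lambda+o(1)$. By Lyapunov's central limit theorem for weighted sums of the $\xi_j$, the linear term in (10) is asymptotically centered normal with variance $\lambda\operatorname{Var}g$. In probability, $\sum d_j^2-2\lambda$, $\sum d_j^3$ and $\max d_j$ tend to zero. So does $\sum S_j^2/j^2$, because $\mathbf ES_j^2\le j\delta^2/k^2$. The uniform integrability in (11) yields
$$\mathbf E[e^\Xi;\max d_i<1/2]\sim\exp\big(\lambda(\tfrac12\operatorname{Var}g+\alpha)\big).$$

This cancels the correction in (9). Hence $U_k\sim\Pi e^{-m\bar\theta}q_k$ for bounded $\Delta$. Lemma 7(a) and the preceding upper bounds control all other $k$. This proves the lemma for $W_0$. The extra factors contribute $e^{\vartheta k/m}$, which is bounded and is asymptotic to $e^\vartheta$ for bounded $\Delta$.

*Step 4: short steps.* Take a chain with $l$ short steps and delete them. Each remaining point moves down by at most $l/2$. Since $|\partial_x\log K|\le C$ and $(\log D)'\ge-Cb$, the weight of the at most $2m$ long steps decreases by at most a factor $C^l$.

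A short step of size $v$ ends at a point where $D\ge c(v\vee\omega)/m$. There are at most $(2m+1)^l$ interleavings of short and long steps. By (4),
$$0\le W(y,z)-W_0(y,z)\le\sum_{l\ge1}\big(W_0(y,\cdot)*(C\mathfrak s)^{*l}\big)(z).$$
The asymptotics of $W_0$ and Lemma 7(b,c) give
$$\int W_0(y,z'-v)\,\mathfrak s(dv)=o(W_0(y,z'))\quad\text{uniformly for }z'\in[z-3,z].$$
By iteration, short steps of total length $t\le3$ contribute $o(W_0(y,z))$.

If $t>3$, then $l\ge7$ and $t\le l/2$. Such a distance $t$ is covered by $j=\lceil t/0.9\rceil$ long steps with weight density at least $(c\varepsilon)^j$, because $t/j\in[0.6,0.9]$. Appending these steps and summing over $j$ gives
$$W_0\big(y,[z-l/2,z-3)\big)\le l\,(C/\varepsilon)^{5l/9+1}W_0(y,z).$$
The density of $(C\mathfrak s)^{*l}$ is at most $\varepsilon^{0.9l}$. The remaining contribution is thus at most $\sum_{l\ge7}lC^l\varepsilon^{l/5}W_0(y,z)=o(W_0(y,z))$. $\square$

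### 4.5 Super- and Subsolutions near the Boundary

Let $z^\circ=r/b+w$. Passing to subsequences, it suffices to prove Proposition 3 in two regimes.

- **Few jumps:** $bL^2\ge c$. Set $N=z^\circ$ and $\underline y=0$.
- **Many jumps:** $bL^2\to0$. Choose $N\le L^3$ with $bN\to0$ and $N/L^2\to\infty$. By a diagonal argument, we can let $N/L^2$ grow so slowly that Lemma 8(B) holds uniformly for $N/3\le m\le5N$ and $|\vartheta|\le5$. Set $\underline y=z^\circ-4N$.

In both regimes $N\le L^3$, and $D\ge\omega^2$ on $[\underline y,\infty)$.

Fix $\zeta\in(0,1)$. From now on, $\pm$ distinguishes the upper and lower bounds. Put $v_+=\omega^2$, $v_-=1/2$, $z_\pm=z^\circ\mp\sqrt\omega$, and $\psi(y)=e^{-|y-z_\pm|/\omega}/(2\omega)$. On $[\underline y,\infty)$ let $u$ solve
$$Du=D\psi+e^{\pm\zeta/N}J,\qquad J(y)=\int_0^1K(by,v\vee v_\pm)\,u(y+v)\,dv.\tag{12}$$
This has the form $u=\psi+Tu$, where the kernel of $T$ is at most $\omega$ by (4). We take $u=\sum_kT^k\psi$ and extend it by $u(y)=u(\underline y)e^{(y-\underline y)/\omega}$ for $y<\underline y$. The formula for $J$ then makes sense for all $y$. Define
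$$h_+(y)=\int_{-\infty}^yu(t)\,dt,\qquad h_-(y)=\int_{-\infty}^ye^{-\omega(y-t)}u(t)\,dt.$$
Since $\|u-\psi\|_1=O(\omega)$,
$$h_+\ge(1-o(1))\mathbf 1_{[z^\circ,\infty)},\qquad h_-\le\mathbf 1_{[z^\circ,\infty)}+o(1),\qquad h_\pm=o(1)\text{ on }(-\infty,z^\circ-1].\tag{13}$$
When applying $\mathcal L$, we regard $h_\pm$ as functions of $x=by$.

**Lemma 9.** *(a) $|u'|\le\omega^{-2}u$ almost everywhere, and*
$$\mathcal Lh_+\le(a+\omega^{10})u+J,\qquad\mathcal Lh_-\ge a(u-\omega h_-)-\omega^{10}(u+h_-)+e^{-\omega}J.$$

*(b) $\pm\mathcal Lh_\pm\le0$ for $\underline y\vee\omega\le y<r/b$.*

*(c) With few jumps, $J\sim Du\sim e^{\pm\zeta}M\gamma(bz^\circ)$ uniformly on $[0,\omega]$. With many jumps, uniformly for $m=z^\circ-y\in[N/2,4N]$,*
$$u(y)\sim e^{\pm\zeta m/N}e^{(V(by)-V(bz^\circ))/b}.$$

*Proof.* We have $J(y)\ge c\varepsilon\int_y^{y+1}u$ and $u\ge\psi+cJ$ on $[\underline y,\infty)$. Stepping back from $z_\pm$ in increments of $1/2$ gives
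$$J(y)\ge(c\varepsilon)^{2(z_\pm-y)+1}\ge e^{-L^5},\qquad\underline y\le y\le z_\pm.\tag{14}$$

(a) For fixed $v$, the logarithmic $y$-derivative of the kernel of $T$ is $O(1/\omega)$. So $|(T^k\psi)'|\le C(k+1)\omega^{-1}T^k\psi$. Terms with $k>L^6$ are negligible relative to $u$. For $y\le z_\pm$ this follows from $T^k\psi\le\omega^{k-1}$ and (14). For $y\ge z_\pm$ it follows from $T^k\psi\le\omega^k\psi$. Hence $|u'|\le CL^6u/\omega\le u/\omega^2$.

By (3) and Taylor's formula, the event $|Y|\le\omega^2$ contributes
$$ah_\pm'(y)+O(\omega^{90})\Big(|h_\pm'(y)|+\sup_{|t|\le\omega^2}|h_\pm''(y+t)|\Big)$$
to $\mathcal Lh_\pm$. Also $M\mathbf P(|Y|>\omega^2)=O(\omega^{90})$. For $h_+$, the event $Y<-\omega^2$ contributes at most zero, and $Y>\omega^2$ contributes exactly $J$. For $h_-$, use $h_-'=u-\omega h_-$ and
$$h_-(y+Y)\ge\mathbf 1\{Y>1/2\}\,e^{-\omega}\int_0^Yu(y+v)\,dv.$$

(b) Here $a=-D$. By (a) and (12), $\mathcal Lh_+\le(1-(1-\omega)e^{\zeta/N})J$. For the lower sign, $y\le z_--\sqrt\omega$, so (14) gives $D\psi\le\omega J$. Hence
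$$\mathcal Lh_-\ge\big(e^{-\omega}-(1+\omega)(\omega+e^{-\zeta/N})\big)J.$$
Both claims follow from $\omega=o(1/N)$.

(c) Iterating (12) gives $D(y)u(y)=\int W(y,dz)D(z)\psi(z)$, with cutoff $v_\pm$ and an extra factor $e^{\pm\zeta/N}$ per step. The total mass of $W$ is at most $2$. By (14), the region $|z-z_\pm|>\sqrt\omega$ is therefore negligible. Apply Lemma 8 on the remaining region. With few jumps, conclude using Lemma 7(b) and $V(by)=o(b)$. With many jumps, use $\Theta\to1$, which follows from (1). $\square$

### 4.6 Proof of Proposition 3: Few Jumps

Let $\Gamma=e^{\pm\zeta}M\gamma(bz^\circ)$. For $y\le\omega$, Lemma 9(c) gives $u\le C\Gamma/(b\omega)$ and $h_\pm\le C\Gamma/b$. The values $J(0)$ and $J(\omega)$, with (4), give $\int_{-\infty}^{1+\omega}u\le C\Gamma/\varepsilon$. Hence $J\le C\omega^{-2\alpha-2}\Gamma$ for $y\le\omega$. By Lemma 9(a,b),
$$\pm\mathcal Lh_\pm\le C\omega^{-2\alpha-2}\Gamma\quad\text{throughout }I.$$

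For $|y|\le\omega^3$, the bound on $u'$ gives $J\sim\Gamma$, and $|a|\le Cb\omega^3$. So $\pm(\mathcal Lh_\pm-\Gamma)\le o(\Gamma)$ there. Finally,
$$\mu(|x|>b\omega^3)\le Cb^{-2}\omega^{100\alpha-6}=o(\omega^{2\alpha+2}).$$
It follows that $\pm(\mu(\mathcal Lh_\pm)-\Gamma)\le o(\Gamma)$. Apply (2) and (13), and then let $\zeta\to0$. $\square$

### 4.7 Proof of Proposition 3: Many Jumps

Let $\mathcal Z(t)=\mu(e^{tx/b})$ and $\mu_t(dx)=e^{tx/b}\mu(dx)/\mathcal Z(t)$.

**Lemma 10.** *For each small fixed $\rho>0$, uniformly for $|x^\circ|\le\rho_0$, the measure $\mu_{\theta(\rho)}$ converges to the point mass at $\rho$, and*
$$\log\mathcal Z(\theta(\rho))=\frac{\rho\theta(\rho)-V(\rho)}b+O(\rho)+o(1).$$
*The implied constant does not depend on $\rho$.*

*Proof.* Let $0\le t\le\theta(\rho)$. By (5), $\|B(\cdot,t)\|_{C^2}\le CB(\rho,\theta(\rho))\le C\rho$. Thus $\Psi(\cdot,t)$ is a small $C^2$ perturbation of $a$. It has a unique zero $\hat x=\hat x(t)$ in $\bar I$, and on $\bar I$,
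$$(\hat x-x)\Psi\ge c(x-\hat x)^2,\qquad|\Psi+\kappa_t(x-\hat x)|\le C(x-\hat x)^2\tag{15}$$
for some $\kappa_t\ge\kappa/2$. The function $\hat x$ increases from $x_*$ to $\rho$ and inverts $\theta$.

Apply (2) to $F(x)=\int_0^xe^{tz/b}dz$, for which $\mathcal LF=b\Psi e^{tx/b}$. This gives
$$\mu(\Psi e^{tx/b})=\frac1{\eta\mathbf E\tau}\,\mathbf E\int_{x^\circ}^{X_\tau}e^{tz/b}dz.\tag{16}$$
Differentiate in $t$, multiply by $b$, and subtract $\hat x$ times (16):
$$\mu\big((b\,\partial_t\Psi+(x-\hat x)\Psi)e^{tx/b}\big)=\frac1{\eta\mathbf E\tau}\,\mathbf E\int_{x^\circ}^{X_\tau}(z-\hat x)e^{tz/b}dz.\tag{17}$$

Divide both identities by $\mathcal Z(t)$. We have $\mathcal Z(t)\ge e^{-t\rho_0/b}/2$, and Theorem 1 gives $\eta\mathbf E\tau\ge e^{r_*L/(2b)}$. We may therefore replace $\int_{x^\circ}^{X_\tau}$ by $\int_0^{X_\tau\vee0}$, with error $O(e^{-cL/b})$.

Let $Q\ge0$ be the resulting right side of (16). The resulting right side of (17) is at least $cQ$, because a nondecreasing density on $[0,X_\tau]$ has mean at least $r/2$. By (15),
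$$\mu_t\big((x-\hat x)^2\big)+Q\le Cb\sup_x\partial_t\Psi+O(e^{-cL/b}).$$
This proves the concentration claim.

Since $\mu_t(\Psi)=Q+O(e^{-cL/b})$, (15) gives the same bound for $|\mu_t(x)-\hat x|$. By Lemma 5, $\sup_x\partial_t\Psi\le C\partial_tB(\rho,t)+C\omega^{10}$. Its integral over $[0,\theta(\rho)]$ is at most $C\rho+o(1)$. Now integrate $(\log\mathcal Z)'=\mu_t(x)/b$, using $\mathcal Z(0)=1$ and $\int_0^{\theta(\rho)}\hat x\,dt=\rho\theta(\rho)-V(\rho)$. $\square$

*The interior functions.* Uniformly for $x$ in compact subsets of $(0,\infty)$,
$$\frac{M\,\mathbf E[|Y_x|e^{\theta Y_x};Y_x\in dv]}{L|a(x)|}\quad\text{converges weakly to the unit mass at }1.\tag{18}$$
Indeed, the mass of $[-1,1/2]$ is $O(1/L)$ by the estimates in Lemma 5. For fixed $d>0$, the mass of $(1/2,1-d]$ is $O(\varepsilon e^{(1-d)\theta})=o(1)$. Finally,
$$M\mathbf E[e^{\theta Y};Y>1/2]=e^{\theta/2}K(x,1/2)+\theta B(x,\theta)\sim L|a|.$$

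For $x>0$ set $f=\exp(V/b-g/2\mp\zeta x)$. By Lemma 6, on the same compact sets,
$$\frac{f(x+bY)}{f(x)}=e^{\theta Y}\Big(1+b\big[\tfrac12g'(x)(Y^2-Y)\mp\zeta Y+o(1)|Y|\big]\Big).$$
Since $\mathbf Ee^{\theta Y}=1$ exactly, (18) gives $\mathcal Lf=bL|a|f\,(\mp\zeta+o(1))$. Thus $\pm\mathcal Lf\le0$.

Fix a small $\rho>0$, put $t=\theta(\rho)$, and define
$$\chi(x)=\int_{-\infty}^x\frac{e^{tz/b}\,\mathbf 1_{[\rho/2,2\rho]}(z)}{bL|a(z)|f(z)}\,dz .$$
We take $f\chi=0$ for $x\le\rho/2$. Then $\mathcal L(f\chi)=\chi\mathcal Lf+\Lambda$, where
$$\Lambda(x)=M\mathbf E\big[f(x+bY)(\chi(x+bY)-\chi(x))\big]$$
vanishes outside $[\rho/2-b,2\rho+b]$. On that interval, (18) gives
$$e^{-tx/b}\Lambda(x)=\int_0^1e^{(g(\rho)-g(x))v}\,\mathbf 1_{[\rho/2,2\rho]}(x+bv)\,dv+o(1).$$
Lemma 10 therefore yields $\mu(\Lambda)\sim\mathcal Z(t)$.

We have $V''=g'+o(1)$, $g'(\rho)=(1+O(\rho))/\rho$ and $|a(\rho)|=\kappa\rho(1+O(\rho))$. Laplace's method and Lemma 10 give
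$$\chi(\infty)\sim e^{(t\rho-V(\rho))/b}\sqrt{\frac{2\pi b}{g'(\rho)}}\,\frac{e^{g(\rho)/2\pm\zeta\rho}}{bL|a(\rho)|}=\frac{\mathcal Z(t)}L\sqrt{\frac{2\pi}{b\kappa p_+\sigma(0)^\alpha}}\;e^{O(\rho)+o(1)}.\tag{19}$$

*Joining the functions.* Put $F_1=c_\pm f\chi$, where $c_\pm=e^{\pm2\zeta}/(Lf(bz^\circ)\chi(\infty))$, and write $m=z^\circ-y$. Since $\theta\sim L$, integrating Lemma 9(c) gives $h_\pm\sim u/L$ for $N/2\le m\le3N+2$. On this range,
$$h_\pm/F_1\sim e^{\pm\zeta(m/N-2)}.$$

Let $F=F_1$ for $m>3N$, and $F=h_\pm$ for $m<N$. In between, let $F$ be the minimum of the two for the upper sign, and their maximum for the lower sign. By the ratio estimate, within distance $2$ of either junction the selected function is the adjacent one.

So at every $x\in I$, the function $F$ equals one of the two pieces and lies below it (respectively above it) on $[x-b,x+b]$. With Lemma 9(b), this gives
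$$\pm\mathcal LF\le\pm c_\pm\Lambda\quad\text{on }I.$$
Moreover, $F(x^\circ)=o(1)$, $F=0$ at a left exit, and $F=h_\pm$ at a right exit. By (19),
$$\frac{c_\pm\mu(\Lambda)}M=e^{O(\zeta+\rho)+o(1)}\,\eta\sqrt{\frac{\kappa|a(r)|}{2\pi b}}\Big(\frac{\sigma(0)}{\sigma(r)}\Big)^{\alpha/2}e^{-V(bz^\circ)/b}.$$
By (1), this equals $e^{O(\zeta+\rho)+o(1)}\gamma(bz^\circ)$. Apply (2) and (13), and then let $\zeta,\rho\to0$. This completes the proof of Proposition 3. $\square$
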